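# Rate Limits of Stationary Quantizer Policies for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary quantizer policy uses a fixed finite set of actions, so its actuator needs neither memory nor a clock. We study how many actions such a policy needs when the dynamics are linear, with $n$ states and $m$ inputs.

For discounted Lipschitz costs, we determine to within $4m$ bits the least rate needed to match, up to a prescribed loss, every policy with actions in $[-1,1]^m$. The rate is the worst case over costs, noise laws and discount factors, and the quantizer levels may lie outside the cube.

For stabilizable plants with bounded noise, we prove a data-rate theorem. Let $M$ be the product of the moduli of the eigenvalues on or outside the unit circle, and let $r$ be their largest geometric multiplicity. Then $\lfloor e^rM\rfloor$ actions keep the state bounded, whatever the order of the plant. In particular, actuator memory is worth at most $\log_2e$ bits for stabilizing a single-input plant. We also show that $O(n^6M)$ actions suffice for every $r$, and that $(1+o(1))M$ suffice when $r$ is bounded and $n^4\ln^2(3M)/M\to0$. The proofs do not give efficient algorithms.

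**Keywords:** Markov decision processes, quantization, stationary policies, data-rate theorem, linear systems.

## I. Introduction

A controller connected to its actuator by a digital link can use only finitely many commands. The simplest arrangement is a stationary quantizer policy: the controller applies a fixed map from the current state to a finite set, and the actuator is a look-up table.

Saldi, Linder and Yüksel [1] asked how much performance such policies give up. They proved asymptotic optimality for a large class of Markov decision processes (MDPs). Under boundedness and Lipschitz assumptions, they also showed that nearest-neighbor rounding to $k$ levels in $\mathbb R^m$ increases the discounted cost by $O(k^{-1/m})$. An example based on the Shannon lower bound has a loss of the same order; see also [2], [3]. These results describe the loss for large $k$. They do not determine how many levels a given plant needs to attain a given loss, or to remain stable.

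Much more is known for other architectures. Rate–cost tradeoffs have been bounded closely for variable-length codes with memory [4]–[6], and constant-gap theorems hold for entropy-coded quantization under per-sample distortion measures [7], [8]. For stability, the data-rate theorem [9], [10] requires at least $M$ symbols per step, where $M$ is the product of the moduli of the unstable eigenvalues. When the actuator has memory, $\lfloor M\rfloor+1$ symbols suffice [11].

Stabilization by memoryless finite-rate feedback was studied in [12]. Rounding a deadbeat law in controller canonical form, as with the invariant hypercubes of [13], can take about $2^nM$ levels. The logarithmic quantizers of [14] are governed by $M$, but have infinitely many levels unless truncated to a plant-dependent range. For two levels and no noise, Hare and Sidorov [15] obtained the sufficient condition $M\le2^{1/n}$ in the language of self-affine sets. We know of no published bound proportional to $M$ and independent of $n$.

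This paper makes three contributions, all for linear dynamics.

(i) For discounted Lipschitz costs, we show that a volume form of the Shannon lower bound is attained within $4$ bits per input by stationary policies on a uniform grid. This holds in a minimax sense, for every plant and every loss. The grid lies in $[-7/5,7/5]^m$, while the competing policies use $[-1,1]^m$.

(ii) We show that $\lfloor eM\rfloor$ equally spaced levels stabilize every stabilizable single-input plant with bounded noise. For equally spaced levels, $e$ cannot be replaced by a constant below $2$. With several inputs the bound is $e^rM$, where $r$ is the largest geometric multiplicity of an eigenvalue on or outside the unit circle.

(iii) With unrestricted levels, we obtain $O(n^6M)$ for every stabilizable plant with bounded noise. We obtain the asymptotically exact value $(1+o(1))M$ when $3^rn^4\ln^2(3M)/M\to0$.

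The first two results rest on a rounding lemma for convex bodies and on averaging a finite-horizon rounding rule over its time shifts. The lemma follows the induction on chord lengths of Banaszczyk and Szarek [16]. Keeping a chord length as an extra coordinate is an idea from the recent proofs of the Komlós conjecture [17], [18], and the last step is the argument behind Lozanovskii's factorization [19]. The third result combines a second-moment estimate for random translations, as in Falconer [20], with the doubling argument of Rogers [21].

Section II gives the model and the two problems. Section III treats the discounted cost, and Section IV treats stabilization. Section V states what remains open. The longer proofs are in the Appendix.

## II. Markov Decision Processes with Linear Dynamics

Fix $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. The state is $(x_t,s_t)\in\mathbb R^n\times\mathsf S$, where $\mathsf S$ is a Polish space, and the action is $a_t\in\mathbb R^m$. The dynamics are

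$$x_{t+1}=Ax_t+Ba_t+v_t. \tag{1}$$

Given the past and $a_t$, the pair $(v_t,s_{t+1})$ has law $p(\,\cdot\,|s_t)$ for a stochastic kernel $p$. Thus $s_t$ is an exogenous state. If $\mathsf S$ is a single point, (1) is a linear system with i.i.d. noise.

Policies may be randomized and history dependent. For a measurable one-stage cost $c\ge0$, an initial distribution $\mu$ and $\beta\in(0,1)$, the discounted cost is

$$w_\beta(\pi,\mu)=\mathbb E^\pi_\mu\sum_{t=0}^\infty\beta^tc(x_t,s_t,a_t).$$

### A. Notation and Conventions

We write $|\cdot|$ for the Euclidean norm or for cardinality, $|\cdot|_\infty$ for the maximum norm, and $\mathsf E$ for the closed unit ball of $\mathbb R^n$. Sums of sets are Minkowski sums, and "symmetric" means symmetric about the origin. For a compact convex set $K$, the Brunn–Minkowski inequality gives

$$\operatorname{vol}\bigl(\tfrac12(K-K)\bigr)\ge\operatorname{vol}K. \tag{2}$$

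If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $A$, put

$$M=\prod_{i=1}^n\max\{1,|\lambda_i|\},\qquad r=\max_{|\lambda|\ge1}\dim_{\mathbb C}\ker(A-\lambda I).$$

Given a sequence of action errors $\eta=(\eta_0,\dots,\eta_{N-1})\in\mathbb R^{mN}$, the resulting state errors are

$$z_0=0,\qquad z_{t+1}=Az_t+B\eta_t. \tag{3}$$

### B. Problem Formulation

A *quantizer* is a measurable map $q$ from the state space to $\mathbb R^m$ with finite range. Its values are its *levels*. We identify $q$ with the deterministic stationary policy it induces.

Fix a norm $\|\cdot\|$ on $\mathbb R^n\times\mathbb R^m$ and consider the following assumption.

**(a)** For all arguments, $|c(x,s,a)-c(x',s,a')|\le\|(x-x',a-a')\|$.

Let $\Pi$ be the set of policies with actions in $[-1,1]^m$.

**Definition II.1.** For $\varepsilon>0$, let $k(\varepsilon)$ be the least $k$ with the following property. For every $\mathsf S$, $p$, $\mu$, $\beta$ and every $c$ satisfying (a), some quantizer $q$ with at most $k$ levels satisfies

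$$w_\beta(q,\mu)\le\inf_{\pi\in\Pi}w_\beta(\pi,\mu)+\frac{\varepsilon}{1-\beta}. \tag{4}$$

**Definition II.2.** A finite set $\Lambda\subset\mathbb R^m$ is *stabilizing* if there is a bounded neighborhood $X$ of the origin such that every $x\in X$ admits $a\in\Lambda$ with $Ax+Ba+\mathsf E\subset X$. Let $k^*$ be the least cardinality of a stabilizing set.

Since $\Lambda$ is finite, this property passes to the closure of $X$. Selecting the first admissible $a$ then defines a quantizer that keeps the state bounded. After scaling $\Lambda$ and $X$, it does so for any prescribed bounds on the noise and the initial state. In particular, $k^*$ does not depend on the state coordinates.

We consider two problems.

**(P1)** Determine $k(\varepsilon)$ for every $\varepsilon>0$.

**(P2)** Compare $k^*$ with the data-rate bound $M$.

## III. Approximation by Stationary Quantizer Policies

### A. Sequential Rounding

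Let $\Delta\in[0,\infty)^d$. For $d=1$, call a set *$\Delta$-thick* if it contains a closed interval of length $\Delta$. For $d>1$, call $G\subset\mathbb R\times\mathbb R^{d-1}$ $\Delta$-thick if the set of $y\in\mathbb R$ whose section $G_y$ is $(\Delta_2,\dots,\Delta_d)$-thick is $\Delta_1$-thick. A set is $0$-thick exactly when it is nonempty. Induction on the dimension gives the following properties.

**(T1)** Translates and supersets of $\Delta$-thick sets are $\Delta$-thick. If $G$ is $\Delta$-thick and $G'$ is $\Delta'$-thick, then $\alpha G+\alpha'G'$ is $(|\alpha|\Delta+|\alpha'|\Delta')$-thick for real $\alpha,\alpha'$.

**(T2)** A set $G\subset\mathbb R^d\times\mathbb R^{d'}$ is $(\Delta,\Delta')$-thick if and only if $\{y:G_y\text{ is }\Delta'\text{-thick}\}$ is $\Delta$-thick.

**(T3)** If all $\Delta_i>0$, every $\Delta$-thick subset of $[-L,L]^d$ meets the grid
$$\prod_{i=1}^d\bigl\{-L+j\Delta_i:1\le j\le\lfloor2L/\Delta_i\rfloor\bigr\}.$$

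**Lemma 1.** Every compact convex set $K\subset\mathbb R^d$ of positive volume is $\Delta$-thick for some $\Delta$ with $\prod_i\Delta_i\ge e^{-d}\operatorname{vol}K$.

*Proof.* For any compact convex $K$, let $\mathcal D(K)$ be the set of $\Delta$ for which $K$ is $\Delta$-thick. This set is bounded, and it is convex by (T1). We claim that

$$\operatorname{vol}\mathcal D(K)=\operatorname{vol}K.$$

This is clear for $d=1$. For $d>1$, the set $\widehat K=\{(y,\Delta'):\Delta'\in\mathcal D(K_y)\}$ is convex by (T1). It has volume $\operatorname{vol}K$ by induction and Fubini's theorem. For fixed $\Delta'$, the sections of $\widehat K$ and $\mathcal D(K)$ along the first coordinate are intervals of equal length. The claim follows.

Let $\Delta^*$ maximize $\prod_i\Delta_i$ on the closure of $\mathcal D(K)$. Its coordinates are positive. The first-order condition gives $\sum_i\Delta_i/\Delta_i^*\le d$ on $\mathcal D(K)$. Comparing with the volume of this simplex,

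$$\operatorname{vol}K\le\frac{d^d}{d!}\prod_i\Delta_i^*<e^d\prod_i\Delta_i^*.$$

Any point of $\mathcal D(K)$ close enough to $\Delta^*$ has the required property. ∎

Applied to a set of error sequences, Lemma 1 gives a different step size at every time. The next proposition replaces these by one step size per input, valid at all times. It is proved in Appendix A.

**Proposition 1.** Let $\mathsf C\subset\mathbb R^n\times\mathbb R^m$ be compact, convex and symmetric, with nonempty interior. For each $N$, let $\mathsf C_0,\dots,\mathsf C_{N-1}$ be nonempty compact convex symmetric sets, possibly depending on $N$, whose sum lies in $N\mathsf C$. Put

$$K^{(N)}=\{\eta:(z_t,\eta_t)\in\mathsf C_t\text{ for }0\le t<N\}.$$

Suppose that $0<\upsilon<\limsup_N(\operatorname{vol}K^{(N)})^{1/N}$. Then there are $\Delta\in(0,\infty)^m$ with $\prod_i\Delta_i\ge e^{-m}\upsilon$ and a bounded set $Z\ni0$ such that

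$$G(z)=\{\eta\in\mathbb R^m:(z,\eta)\in\mathsf C,\ Az+B\eta\in Z\}$$

is $\Delta$-thick for every $z\in Z$.

### B. Expected Discounted Cost

Define

$$K_N(\varepsilon)=\Bigl\{\eta\in[-1,1]^{mN}:\sum_{t=0}^{N-1}\|(z_t,\eta_t)\|\le N\varepsilon\Bigr\},$$

$$R(\varepsilon)=m-\limsup_{N\to\infty}\frac1N\log_2\operatorname{vol}K_N(\varepsilon).$$

The number $R(\varepsilon)$ is finite. Indeed, if $F$ stabilizes the reachable subspace, then $K_N(\varepsilon)$ contains all sequences $\eta_t=Fz_t+d_t$ with uniformly small $d_t$, and the map $d\mapsto\eta$ preserves volume. Our result on (P1) needs no stability or controllability assumption.

**Theorem III.1.** For every $A$, $B$, norm $\|\cdot\|$ and $\varepsilon>0$,

$$R(\varepsilon)\le\log_2k(\varepsilon)\le R(\varepsilon)+4m.$$

The upper bound holds with a single uniform grid $\Lambda\subset[-7/5,7/5]^m$ that depends only on $A$, $B$, the norm and $\varepsilon$.

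*Proof.* *I) Construction of the grid.* Choose $(\varepsilon_0,\dots,\varepsilon_{N-1})$ uniformly in the simplex $\{\varepsilon_t\ge0,\ \sum_t\varepsilon_t\le N\varepsilon\}$. Put

$$\mathsf C_t=\{(z,\eta):\|(z,\eta)\|\le\varepsilon_t,\ |\eta|_\infty\le2/5\},$$

and define $\mathsf C$ in the same way with $\varepsilon$ in place of $\varepsilon_t$. Then $\sum_t\mathsf C_t\subset N\mathsf C$.

For $\eta\in\frac25K_N(\varepsilon)$, the choices of $(\varepsilon_t)$ for which $\eta\in K^{(N)}$ contain a translate of the simplex scaled by $3/5$. By Fubini's theorem, some choice satisfies

$$\operatorname{vol}K^{(N)}\ge(3/5)^N(2/5)^{mN}\operatorname{vol}K_N(\varepsilon).$$

Proposition 1 therefore applies with any positive $\upsilon<\frac35(\frac45)^m2^{-R(\varepsilon)}$. Let $\Lambda$ be the grid of (T3) with $L=7/5$, so that $|\Lambda|\le(14e/5)^m/\upsilon$. Since $\frac53(7e/2)^m<16^m$, we can choose $\upsilon$ so that $|\Lambda|\le16^m2^{R(\varepsilon)}$.

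For $z\in Z$ and $a^*\in[-1,1]^m$, the set $a^*+G(z)$ is a $\Delta$-thick subset of $[-7/5,7/5]^m$. Hence some $a\in\Lambda$ satisfies

$$\|(z,a-a^*)\|\le\varepsilon,\qquad Az+B(a-a^*)\in Z. \tag{5}$$

As $\Lambda$ is finite, this remains true when $Z$ is replaced by its closure. The first $a$ satisfying (5) is then a measurable function of $(z,a^*)$.

*II) Construction of the policy.* Fix $\pi\in\Pi$ and start with $z_0=0$. At time $t$, put $x_t^*=x_t-z_t$ and draw $a_t^*$ by applying $\pi$ to the history of $(x^*,s,a^*)$. Choose $a_t$ by (5), and set $z_{t+1}=Az_t+B(a_t-a_t^*)$. Then $x_{t+1}^*=Ax_t^*+Ba_t^*+v_t$, so $(x^*,s,a^*)$ has the law induced by $\pi$. By (a),

$$c(x_t,s_t,a_t)\le c(x_t^*,s_t,a_t^*)+\varepsilon\quad\text{for all }t. \tag{6}$$

Let $\mathcal T$ be the discounted Bellman operator for the action set $\Lambda$, and let $J=\lim_j\mathcal T^j0$. Backward induction shows that every nonanticipating $\Lambda$-valued control has cost at least $\int\mathcal T^j0\,d\mu$ for all $j$. Thus (6) gives

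$$\int J\,d\mu\le w_\beta(\pi,\mu)+\frac{\varepsilon}{1-\beta}.$$

Finite minima commute with monotone limits, so $J=\mathcal TJ$. Let $q$ select the first minimizer in this equation. Iterating the equation and using $J\ge0$ gives $w_\beta(q,\mu)\le\int J\,d\mu$. Since $q$ does not depend on $\pi$, (4) follows.

*III) Lower bound.* Let the $s_t$ be i.i.d. uniform on $[-1,1]^m$. Take $x_0=0$, $v_t=-Bs_t$ and $c(x,s,a)=\|(x,a-s)\|$. The policy $a_t=s_t$ has cost zero.

Suppose $k<2^{R(\varepsilon)}$, and choose $\varepsilon'>\varepsilon$ with $k(\varepsilon'/\varepsilon)^m<2^{R(\varepsilon)}$. Fix an action word of length $N$. The set $G$ of words $(s_0,\dots,s_{N-1})$ on which its total cost is at most $N\varepsilon'$ is compact and convex, and

$$\tfrac12(G-G)\subset K_N(\varepsilon')\subset(\varepsilon'/\varepsilon)K_N(\varepsilon).$$

By (2), every policy with $k$ levels therefore satisfies

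$$\Pr\Bigl\{\sum_{t<N}c(x_t,s_t,a_t)\le N\varepsilon'\Bigr\}\le k^N\Bigl(\frac{\varepsilon'}{2\varepsilon}\Bigr)^{mN}\operatorname{vol}K_N(\varepsilon)\longrightarrow0.$$

The expected $N$-stage cost is thus at least $N\varepsilon'(1-o(1))$, uniformly in the policy and its levels. Since

$$(1-\beta)w_\beta=(1-\beta)^2\sum_{N\ge1}\beta^{N-1}\,\mathbb E\sum_{t<N}c(x_t,s_t,a_t),$$

inequality (4) fails for all these policies when $\beta$ is close to $1$. ∎

**Remark 1.** The lower bound uses only that at most $k^N$ action words occur in $N$ steps. It therefore also holds for deterministic actuators with arbitrary memory that receive one of $k$ symbols per step. The pathwise bound (6) also gives an average-cost loss of at most $\varepsilon$. For that criterion the controller keeps memory, and we do not claim stationarity.

For a single input there is an explicit bound on $R(\varepsilon)$. It is proved in Appendix B.

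**Proposition 2.** Let $m=1$ and $\|(z,\eta)\|=\max_j|\ell_j(z,\eta)|$ for finitely many linear forms $\ell_j$. Put $T_j(\lambda)=\ell_j((\lambda I-A)^{-1}B,1)$ and

$$M_\varepsilon=M\exp\Bigl(\frac1{4\pi}\int_0^{2\pi}\ln\Bigl(1+\varepsilon^{-2}\sum_j|T_j(e^{i\vartheta})|^2\Bigr)d\vartheta\Bigr).$$

Let $K_N^\infty(\varepsilon)$ be the set of $\eta\in[-1,1]^N$ with $\|(z_t,\eta_t)\|\le\varepsilon$ for all $t<N$. Then

$$\liminf_{N\to\infty}(\operatorname{vol}K_N^\infty(\varepsilon))^{1/N}\ge2/M_\varepsilon.$$

In particular, $R(\varepsilon)\le\log_2M_\varepsilon$. Moreover, $M_\varepsilon\to M$ as $\varepsilon\to\infty$.

## IV. Rates for Stabilization

We now turn to (P2), under the following assumption.

**(b)** The pair $(A,B)$ is stabilizable, and $A$ has an eigenvalue of modulus at least $1$.

Two reductions will be used. First, write $A=\operatorname{diag}(A_u,A_s)$, where $A_s$ carries the eigenvalues inside the unit circle. Bounded actions and noise keep the stable component in a bounded invariant ellipsoid, so this component can be discarded.

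Second, by the Hautus test, $(A_u,B_u\Gamma)$ is controllable for a generic real $m\times r$ matrix $\Gamma$. For upper bounds we may therefore assume that

$$\text{all }|\lambda_i|\ge1,\qquad m=r\le n,\qquad (A,B)\text{ is controllable}. \tag{7}$$

### A. A Bound Independent of the Order

**Theorem IV.1.** Under assumption (b),

$$\max\{M,r\}<k^*\le e^rM.$$

If $r=1$, in particular if there is a single input, some set of at most $\lfloor eM\rfloor$ equally spaced points on a line is stabilizing.

*Proof.* *I) Lower bounds.* Discard the stable component and take $X$ compact. The inclusion $AX+\mathsf E\subset\bigcup_{a\in\Lambda}(X-Ba)$ gives $M\operatorname{vol}X<|\Lambda|\operatorname{vol}X$.

If $|\Lambda|\le r$, there is a left eigenvector $w^*$ of $A$ for which $w^*Ba$ is the same for all $a\in\Lambda$. The actions then have no influence on $w^*x_t$, and the noise can make it unbounded.

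*II) The case $r=1$.* Assume (7) and put $k=\lfloor eM\rfloor$. Use the maximum norm in Proposition 2, and choose $\varepsilon$ with $eM_\varepsilon<k+1$. Apply Proposition 1 with

$$\mathsf C_t=\mathsf C=\{(z,\eta):\|(z,\eta)\|\le\varepsilon,\ |\eta|\le1\}.$$

We obtain a set $Z$ and a step size $\Delta>2/(k+1)$.

Choose $F$ with $A+BF$ stable, and a bounded neighborhood $X_0$ of the origin with $(A+BF)X_0+\mathsf E\subset X_0$. Let $L_0=\sup_{x\in X_0}|Fx|$ and $X=X_0+LZ$. Take $L$ so large that $2(L+L_0)/(L\Delta)<k+1$.

Let $x=x'+Lz$ with $x'\in X_0$ and $z\in Z$. The set $Fx'+LG(z)$ is an $L\Delta$-thick subset of $[-L-L_0,L+L_0]$. By (T3), it meets a fixed grid of at most $k$ points, say at $a=Fx'+L\eta$. For $v\in\mathsf E$,

$$Ax+Ba+v=\bigl((A+BF)x'+v\bigr)+L(Az+B\eta)\in X.$$

*III) General $r$.* Choose a basis adapted to the reachable subspaces of the first $1,2,\dots,r$ inputs. Then $A$ is block upper triangular. Block $i$ is controllable from input $i$, and is otherwise driven only by the noise and by states and inputs of higher index.

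Apply part II to blocks $r,r-1,\dots,1$ in turn. Scale each grid to accommodate the bounded signals from the blocks already treated. If $M_i$ is the absolute determinant of block $i$, the product grid has at most $\prod_ieM_i=e^rM$ points. ∎

*Optimality of the constant.* For equally spaced levels, the best universal constant lies between $2$ and $e$.

**Example 1.** Let $A=\operatorname{diag}(\lambda,1)$ and $B=(1,1)^\top$, where $\lambda\ge2$ is an integer. Then $M=\lambda$. Suppose $k\le2\lambda-1$ equally spaced levels were stabilizing.

After an affine change of variable, the first coordinate obeys $y_{t+1}=\lambda y_t-j_t+\text{noise}$, with $j_t\in\{0,\dots,k-1\}$. Boundedness under all noise sequences forces $0<y<(k-1)/(\lambda-1)\le2$ on $X$. Since $X$ has interior, it contains a point with $\lambda^ty_0\in\mathbb Z$ for some $t$.

Start there, and let the noise act only on the second coordinate. From time $t$ on, $y$ is an integer and hence equals $1$. The action is then constant, and the noise can make the second coordinate unbounded. Thus at least $2M$ equally spaced levels are necessary.

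### B. Unrestricted Levels

**Theorem IV.2.** There is an absolute constant $\kappa_0$ such that, under assumption (b), for every $0<\delta\le1$,

$$k^*\le(1+\delta)M+\kappa_0\,3^r\,\frac{n^4}{\delta}\ln^2\frac{3nM}{\delta}. \tag{8}$$

Moreover,

$$k^*\le\kappa_0\,n^6M. \tag{9}$$

By (8) and Theorem IV.1, $k^*/M\to1$ whenever $3^rn^4\ln^2(3M)/M\to0$. For $A=B=I_n$ we have $M=1$ and $k^*>n$. Together with (9), this shows that the worst value of $\log_2(k^*/M)$ over plants of order $n$ is $\Theta(\log n)$.

We first set up the construction, assuming (7). Until the end of the proof, constants in $O(\cdot)$ are absolute and do not depend on the constant $\kappa_1\ge1$ chosen below. Put

$$L=\ln\frac{3nM}\delta,\quad \ell=n\lceil\kappa_1n^2L\rceil,\quad N=n\Bigl\lceil\frac{4\ell L}{\delta}\Bigr\rceil,\quad\tau=N+\ell,$$

and let $\rho=e^{-1/\tau}$ and $\widetilde M=M\rho^{-n}$. Using $e^{\delta/4}\le1+\delta/3$, we have

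$$\tau\le2N,\qquad(1+\delta/3)\widetilde M\le(1+\delta)M,\qquad\widetilde M^{\ell}\le(1+\delta/3)^{N/n}. \tag{10}$$

Choose coordinates in which the positive definite matrix $\sum_{t\ge1}\rho^{2t}A^{-t}BB^\top(A^{-t})^\top$ is the identity. With $P=\rho(A^{-1})^\top$, this gives

$$|\xi|^2=|P\xi|^2+|B^\top P\xi|^2\qquad(\xi\in\mathbb R^n). \tag{11}$$

Hence $A^{-t}$ and $A^{-t}B$ have operator norm at most $e$ for $1\le t\le\tau$.

We use one of two families $\Omega$ of words $\omega\in\{1,\dots,k\}^N$.

**(W1)** Let $k=\lceil(1+\delta)M\rceil+(4\cdot3^r+1)N$, and take all words with distinct letters.

**(W2)** Let $k=N\lceil(1+\delta)M\rceil$. Split the letters into $N$ equal groups, and take all words whose $t$th letter is in the $t$th group.

Given $u_1,\dots,u_k\in\mathbb R^r$, define

$$y(\omega)=\sum_{t=1}^NA^{-t}Bu_{\omega_t},\qquad D=\tfrac16A^{-\tau}\mathsf E,\qquad S=\bigcup_{\omega\in\Omega}(y(\omega)+D).$$

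The following estimate is proved in Appendix C.

**Proposition 3.** For either family, there are $u_1,\dots,u_k$ with $\sum_i|u_i|^2\le3kr$ and $\operatorname{vol}S\ge N^{-O(n^2)}$.

*Proof of Theorem IV.2.* We complete $S$ to a covering of $\mathsf E$ by adding a few actions. Since $|y(\omega)|\le e\sqrt{3krN}$, we have $S\subset[-b,b]^n$ for an integer $b$ with $\ln b=O(n+\ln(NM))$. The image of $S$ in $\mathbb R^n/\mathbb Z^n$ has measure $\alpha\ge(2b)^{-n}\operatorname{vol}S$. Thus $\ln(1/\alpha)=O(n^2\ln(NM))$.

If a subset of the torus has complement of measure $\gamma$, its union with a uniformly random translate has complement of mean measure $\gamma^2$. Repeating this step $h$ times gives $f_1,\dots,f_h\in[0,1)^n$ such that the image of

$$S'=S+\{0,f_1\}+\dots+\{0,f_h\}$$

has complement of measure at most $\exp(-2^h\alpha)$. Since $\ln(1/\operatorname{vol}D)\le(NM)^{O(1)}$, this measure is less than $\operatorname{vol}D$ for some $h=O(n^2\ln(NM))$.

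The set $D\subset\frac e6\mathsf E$ projects injectively to the torus. Every translate of $D$ therefore meets $S'+\mathbb Z^n$. So each $x\in\mathsf E$ can be written as

$$x=y(\omega)+\sum_{i=1}^h\sigma_if_i+\nu+d, \tag{12}$$

where $\sigma_i\in\{0,1\}$, $d\in2D$, $\nu\in\mathbb Z^n$ and $|\nu|_\infty\le b+h+2$.

By binary expansion, all such $\nu$ are subset sums of a fixed list of $O(n\ln(b+h+2))$ vectors. Append $f_1,\dots,f_h$ to this list. Its length is

$$O(n^2\ln(NM))=O\bigl(n^2(L+\ln\kappa_1)\bigr),$$

which is at most $\ell/n$ if $\kappa_1$ is a sufficiently large absolute constant.

Assign to each vector $f$ in the list its own block of $n$ consecutive times in $\{N+1,\dots,\tau\}$. By controllability, $f=\sum_tA^{-t}B\bar u_t$ for suitable actions $\bar u_t$ on that block. Let $\Lambda$ consist of $0$ and all the $-u_i$ and $-\bar u_t$. Then $|\Lambda|\le k+\ell+1$. By (12), every $x\in\mathsf E$ is steered by a word in $\Lambda^\tau$, in the absence of noise, to

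$$A^\tau d\in\tfrac13\mathsf E.$$

For noise in a sufficiently small ball, the endpoint remains in $\mathsf E$. The set of all states visited during such cycles is bounded and contains $\mathsf E$. From each of its points, some action in $\Lambda$ keeps the next state in the set. Rescaling gives $k^*\le k+\ell+1$.

Since $N=O(n^4L^2/\delta)$, family (W1) proves (8). If $\ln M\ge2n$, then (8) with $\delta=1$ gives $k^*=O(M)$. Otherwise $L=O(n)$ for $\delta=1$, and family (W2) gives $k^*=O(n^6M)$. This proves (9). ∎

## V. Conclusion

For linear dynamics, restricting the actuator to a fixed table of actions costs few bits. The cost is at most $4$ bits per input in the minimax problem (P1). It is at most $\log_2e$ bits for stabilizing a single-input plant under bounded noise. Neither bound depends on the order of the plant.

We have not determined $k^*$ exactly. In particular, we do not know whether $k^*/M\to1$ as $M\to\infty$ uniformly in the order of a single-input plant. We also do not know whether the factors $e^r$ and $3^r$ can be made polynomial in $r$, or what the best constant in $[2,e]$ is for equally spaced levels. Efficient constructions, and quantizers with the convex codecells proposed in [1], are not provided by these proofs.

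## Appendix

### A. Proof of Proposition 1

Every $\mathsf C_t$ contains the origin, so $\mathsf C_{N-1}\subset N\mathsf C$. Hence $|z_N|_\infty=O(N)$ on $K^{(N)}$, with a constant depending only on $A$, $B$ and $\mathsf C$. Cover the possible values of $z_N$ by $O(N^n)$ unit cubes. Applying (2) to the largest of the corresponding parts of $K^{(N)}$ shows that

$$K=K^{(N)}\cap\{|z_N|_\infty\le1\}$$

has volume at least $\operatorname{vol}K^{(N)}/O(N^n)$. We take $N$ large along a sequence attaining the limit superior.

By Lemma 1, $K$ is $(\Delta^0,\dots,\Delta^{N-1})$-thick, where $\Delta^t\in(0,\infty)^m$ and $\prod_{t,i}\Delta_i^t\ge e^{-mN}\operatorname{vol}K$. For $t<N$, call a prefix $(\eta_0,\dots,\eta_{t-1})$ *good* if the corresponding section of $K$ is $(\Delta^t,\dots,\Delta^{N-1})$-thick. Call a prefix of length $N$ good if it lies in $K$.

Let $Z_t$ be the set of states $z_t$ reached by good prefixes. Then $Z_0=\{0\}$. Every good prefix extends to a point of $K$. By (T2), for $t<N$ and $z\in Z_t$,

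$$\{\eta:(z,\eta)\in\mathsf C_t,\ Az+B\eta\in Z_{t+1}\}\quad\text{is }\Delta^t\text{-thick}. \tag{13}$$

Choose $F_0$ such that $(A+BF_0)^n$ vanishes on the reachable subspace. Put $Z_{N+j}=(A+BF_0)^jZ_N$ for $1\le j\le n$, so that $Z_{N+n}=\{0\}$. Since $Z_N\subset[-1,1]^n$, there is $\kappa$, independent of $N$, such that (13) also holds for $N\le t<N+n$ with $\mathsf C_t=\kappa\mathsf C$ and $\Delta^t=0$.

We now run one scaled copy of each stage at the same time. Let $\alpha=1/(N+n\kappa)$. Because $Z_0=Z_{N+n}$, we may define

$$Z'=\alpha\sum_{t=0}^{N+n-1}Z_t=\alpha\sum_{t=0}^{N+n-1}Z_{t+1},\qquad\Delta=\alpha\sum_{t=0}^{N-1}\Delta^t.$$

Let $z=\alpha\sum_tz^t$ with $z^t\in Z_t$. Add the sets (13) corresponding to the $z^t$ and multiply by $\alpha$. By (T1), the result is $\Delta$-thick. Each of its elements $\eta$ satisfies

$$(z,\eta)\in\alpha\sum_t\mathsf C_t\subset\mathsf C,\qquad Az+B\eta\in Z'.$$

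By (T1) and the convexity and symmetry of $\mathsf C$, the set $Z=\frac12(Z'-Z')$ has the same property. It is bounded and contains the origin. Finally, the arithmetic–geometric mean inequality gives

$$\prod_{i=1}^m\Delta_i\ge(\alpha N)^m\Bigl(\prod_{t<N}\prod_{i=1}^m\Delta_i^t\Bigr)^{1/N}\ge(\alpha N/e)^m(\operatorname{vol}K)^{1/N}.$$

For large $N$ in the chosen sequence, this exceeds $e^{-m}\upsilon$. ∎

### B. Proof of Proposition 2

We use two classical results. Vaaler's theorem [22] states that a real matrix $W$ with $N$ linearly independent columns satisfies

$$\operatorname{vol}\{y:|Wy|_\infty\le1\}\ge2^N\det(W^\top W)^{-1/2}.$$

Szegő's theorem [23] states that, for a nonzero nonnegative trigonometric polynomial $g$, the $N\times N$ Toeplitz matrices $\mathcal G_N$ with symbol $g$ satisfy

$$(\det\mathcal G_N)^{1/N}\longrightarrow\exp\Bigl(\frac1{2\pi}\int_0^{2\pi}\ln g\Bigr).$$

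Let $\chi(\lambda)=\det(\lambda I-A)$, and let $\sigma$ be the forward shift. Define $y_t$ by $y_t=0$ for $t<0$ and $\eta_t=(\chi(\sigma)y)_{t-n}$. The map from $(y_0,\dots,y_{N-1})$ to $\eta$ is triangular with unit diagonal, so it preserves volume. The solution of (3) is

$$z_t=\bigl(\operatorname{adj}(\sigma I-A)B\,y\bigr)_{t-n}.$$

In the variables $y$, the set $K_N^\infty(\varepsilon)$ therefore has the form $\{|Wy|_\infty\le1\}$. The entries of $Wy$ are entries of the convolutions of $y$ with the polynomials $\chi$ and $\chi T_j/\varepsilon$. By Parseval's identity, $W^\top W\preceq\mathcal G_N$ for

$$g=|\chi|^2\Bigl(1+\varepsilon^{-2}\sum_j|T_j|^2\Bigr).$$

Jensen's formula gives $\frac1{2\pi}\int_0^{2\pi}\ln|\chi(e^{i\vartheta})|\,d\vartheta=\ln M$. The volume bound now follows from the two quoted theorems.

The bound on $R(\varepsilon)$ follows from $K_N^\infty(\varepsilon)\subset K_N(\varepsilon)$. The integrand defining $M_\varepsilon$ has only logarithmic singularities, so dominated convergence gives $M_\varepsilon\to M$. ∎

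### C. Proof of Proposition 3

For $\xi\in\mathbb R^n$ and $t\ge1$, put $\theta_t=B^\top(A^{-t})^\top\xi$. Let

$$V\xi=(\rho^t\theta_t)_{t=1}^\tau=(B^\top P^t\xi)_{t=1}^\tau.$$

**Lemma 2.** Let $J_1,\dots,J_q$ be disjoint nonempty subsets of $\{1,\dots,\tau\}$. Let $\mathcal V\subset(\mathbb R^r)^\tau$ consist of the sequences $\zeta$ for which $\rho^{-t}\zeta_t$ is constant on each $J_i$ and zero outside their union. Then

$$\operatorname{vol}\{\xi:\operatorname{dist}(V\xi,\mathcal V)^2+|P^\tau\xi|^2\le1\}\le\operatorname{vol}(\mathsf E)\prod_{i=1}^q\bigl(\widetilde M\,3^{r(|J_i|-1)}\bigr).$$

*Proof.* By (11), there is an orthogonal matrix of the form

$$\mathcal O=\begin{pmatrix}P&*\\B^\top P&H_0\end{pmatrix}.$$

Complementary minors of an orthogonal matrix have equal modulus, so $|\det H_0|=|\det P|=1/\widetilde M$.

The recursion $(\xi_t,\zeta_t)=\mathcal O(\xi_{t-1},w_t)$ defines an orthogonal map from $(\xi_0,w_1,\dots,w_\tau)$ to $(\zeta_1,\dots,\zeta_\tau,\xi_\tau)$. Thus $\zeta=V\xi_0+Hw$ with $VV^\top+HH^\top=I$. The matrix $H$ is block lower triangular with diagonal blocks $H_0$.

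Let $\phi_i\in\mathbb R^\tau$ be the unit vector proportional to $(\rho^t\mathbf 1_{J_i}(t))_t$, and let $t_i=\max J_i$. Then

$$\phi_i(t_i)^{-2}\le1+e^2(|J_i|-1)\le9^{|J_i|-1}.$$

The columns of $U=(\phi_1,\dots,\phi_q)\otimes I_r$ form an orthonormal basis of $\mathcal V$. By (11), the quadratic form in the statement equals $|\xi|^2-|U^\top V\xi|^2$. Its determinant is

$$\det(I-U^\top VV^\top U)=\det(U^\top HH^\top U).$$

Order the sets so that $t_1<\dots<t_q$. The block columns $t_1,\dots,t_q$ of $U^\top H$ form a block triangular matrix with diagonal blocks $\phi_i(t_i)H_0$. By the Cauchy–Binet formula, the determinant is at least $\prod_i\bigl(\phi_i(t_i)^{2r}\widetilde M^{-2}\bigr)$. The volume bound follows. ∎

*I) Reduction to an integral.* Let the $u_i$ be independent standard Gaussian vectors. Let $\gamma(u)$ be the fraction of pairs $(\omega,\omega')\in\Omega^2$ with $y(\omega)-y(\omega')\in2D$. We will prove that

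$$\mathbb E\,\gamma(u)\le N^{O(n^2)}M^{-\tau}. \tag{14}$$

Fix a pair and put $Y=y(\omega)-y(\omega')$. Let $Y'$ be $e^{-1}A^{-\tau}$ times an independent standard Gaussian vector. The covariance $\Sigma$ of $Y+Y'$ satisfies

$$\xi^\top\Sigma\xi=\sum_{i=1}^k|g_i(\xi)|^2+|P^\tau\xi|^2,\qquad g_i(\xi)=\sum_{t=1}^N\bigl(\mathbf 1_{\{\omega_t=i\}}-\mathbf 1_{\{\omega'_t=i\}}\bigr)\theta_t.$$

The density of $Y'$ is at least $(2\pi)^{-n/2}M^\tau$ on $2D$. Evaluating the density of $Y+Y'$ at zero gives

$$\Pr\{Y\in2D\}\le M^{-\tau}(\det\Sigma)^{-1/2}=M^{-\tau}\,\frac{\operatorname{vol}\{\xi:\xi^\top\Sigma\xi\le1\}}{\operatorname{vol}\mathsf E}.$$

Let $\Psi(\xi)$ be the fraction of pairs for which $\max_i|g_i(\xi)|\le1$. Averaging over pairs,

$$\mathbb E\,\gamma(u)\le\frac{M^{-\tau}}{\operatorname{vol}\mathsf E}\int_{|P^\tau\xi|\le1}\Psi(\xi)\,d\xi. \tag{15}$$

*II) A bound on $\Psi$.* Set $\theta_0=0$. Join $t,t'\in\{0,\dots,N\}$ by an edge when $|\theta_t-\theta_{t'}|_\infty\le1$. Denote the connected components by $I_0\ni0,I_1,\dots,I_j$, and let $N'=\sum_{i\ge1}|I_i|$. This partition is determined by membership of $\xi$ in at most $rN(N+1)$ closed half-spaces of $\mathbb R^n$. Hence only $N^{O(n)}$ partitions occur.

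Suppose $\max_i|g_i(\xi)|\le1$, and let $t\notin I_0$. Since $|\theta_t|>1$ and words have distinct letters, the letter $\omega'_t$ must occur in $\omega$. Its position there must lie in the component of $t$.

For family (W1), fix $\omega$ and reveal these letters of $\omega'$ one at a time. This gives

$$\Psi(\xi)\le\prod_{i=1}^j\Bigl(\frac{|I_i|}{k-N}\Bigr)^{|I_i|}.$$

We have $s^s\le(2N)^{s-1}$ for integers $1\le s\le N$. Also, $k-N$ is at least $(1+\delta/3)\widetilde M$ and at least $4\cdot3^rN$. Therefore

$$\Psi(\xi)\le\frac{(1+\delta/3)^{-N'}}{\Phi},\qquad\Phi=\prod_{i=1}^j\bigl(\widetilde M\,3^{r(|I_i|-1)}\bigr). \tag{16}$$

For family (W2), we must have $\omega'_t=\omega_t$ for all $t\notin I_0$. So (16) holds after $I_1,\dots,I_j$ are split into singletons, and we use this refined partition below.

*III) The volume associated with a partition.* Fix a partition, and consider the vectors $\xi$ that produce it and satisfy $|P^\tau\xi|\le1$. Within each class, the $\theta_t$ differ by at most $N$ in the maximum norm. On $I_0$ we have $|\theta_t|_\infty\le N$.

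Suppose first that $N'\ge N/n$. Apply Lemma 2 to $I_1,\dots,I_j$ together with the singletons $\{N+1\},\dots,\{\tau\}$. Then $\operatorname{dist}(V\xi,\mathcal V)\le N^2$. By scaling and (10), these $\xi$ occupy a volume of at most

$$N^{O(n)}\operatorname{vol}(\mathsf E)\,\Phi\,\widetilde M^\ell\le N^{O(n)}\operatorname{vol}(\mathsf E)\,\Phi\,(1+\delta/3)^{N'}.$$

Suppose instead that $N'<N/n$. Then $I_0$ contains $n$ consecutive positive times, starting at some $t_0$. With $\sigma$ the forward shift, put

$$\theta^{(i)}=\prod_{l\le i}(\sigma-\lambda_l^{-1})\theta.$$

By the Cayley–Hamilton theorem, $\theta_t^{(n)}=0$ for $t\ge1$. For $i<n$, since all $|\lambda_l|\ge1$,

$$|\theta^{(i)}_{t_0}|_\infty\le2^iN,\qquad|\theta^{(i)}_{t+1}|_\infty\le|\theta^{(i)}_t|_\infty+|\theta^{(i+1)}_t|_\infty.$$

Downward induction on $i$ gives $|\theta_t|_\infty\le N\sum_{i<n}(2\tau)^i=N^{O(n)}$ for $t_0\le t\le\tau$. Apply Lemma 2 to $I_1,\dots,I_j$ alone. Now $\operatorname{dist}(V\xi,\mathcal V)\le N^{O(n)}$, so the volume is at most $N^{O(n^2)}\operatorname{vol}(\mathsf E)\,\Phi$.

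In both cases, (16) shows that the partition contributes at most $N^{O(n^2)}\operatorname{vol}\mathsf E$ to the integral in (15). Summing over partitions proves (14).

*IV) Choice of the actions.* By Markov's inequality, some realization satisfies both $\gamma(u)\le3\,\mathbb E\gamma$ and $\sum_i|u_i|^2\le3kr$. The function

$$|\Omega|^{-1}\sum_{\omega\in\Omega}\mathbf 1_{y(\omega)+D}$$

is supported on $S$ and has integral $\operatorname{vol}D$. The integral of its square is at most $\gamma(u)\operatorname{vol}D$. By the Cauchy–Schwarz inequality and (14),

$$\operatorname{vol}S\ge\frac{\operatorname{vol}D}{\gamma(u)}=\frac{6^{-n}M^{-\tau}\operatorname{vol}\mathsf E}{\gamma(u)}\ge N^{-O(n^2)}.$$

This completes the proof. ∎
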